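# Epistemic EFX and EF1 Are Compatible for Three Agents with Monotone Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of indivisible goods to agents with monotone valuations. Allocations that are *envy-free up to any good* (EFX) may fail to exist, already for three agents. Two relaxations of EFX can each be guaranteed: *envy-freeness up to one good* (EF1) and *epistemic EFX* (EEFX). Akrami, Feige, Mahara, Mehlhorn and Rathi achieved them together for additive valuations and asked whether this is possible for any larger class. We prove that **three agents with arbitrary monotone valuations always admit a complete allocation that is both EEFX and EF1.**

The additive proof gives every agent a share that implies EEFX. We show that no such share is feasible for three submodular agents, and our proof uses only comparisons between bundles.

For four or more agents, the exact question remains open. For any number of agents with subadditive valuations, we obtain EEFX together with $\frac12$-EF1.

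## 1 Introduction

When goods cannot be divided, some envy is usually unavoidable. Much of discrete fair division therefore asks how close to envy-freeness one can always get. For several years the leading candidate was EFX [13], under which an agent stops envying another bundle as soon as any one good is deleted from it. For general monotone valuations this candidate has been ruled out: there are instances with three submodular agents and eight goods that have no EFX allocation [4, 18]. This raises the question of which consequences of EFX can still be guaranteed.

### 1.1 Envy-based Notions

Two consequences of EFX are central. EF1 [11] compares the bundles that are actually allocated, but lets the envious agent choose the good to be deleted. EEFX [12] keeps the requirement on every good, but lets each agent rearrange the goods outside her bundle before comparing. Each notion is attainable for all monotone valuations [17, 5]. Akrami and Rathi [5] asked whether one allocation can satisfy both. Akrami, Feige, Mahara, Mehlhorn and Rathi [3] answered this positively for additive valuations and left every more general class open. We study the following question.

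> *Are EEFX and EF1 compatible in a setting where EFX itself can fail?*

### 1.2 Share-based Notions

The proof in [3] uses two thresholds. The *residual maximin share* (RMMS) is compatible with EF1 for all monotone valuations. The *strong EEFX share* is the least value from which on every bundle meets the EEFX requirement. For additive valuations, the strong EEFX share is at most the RMMS, and compatibility follows. An example in [3] shows that this inequality can fail for submodular valuations.

### 1.3 Technical Contribution

**Existence of EEFX+EF1 Allocations for Three Agents.** Our main result settles the question for three agents, with no assumption beyond monotonicity.

**Theorem 1.1.** *Every instance with three agents and monotone valuations has a complete allocation that is both EEFX and EF1.*

The proof works with partitions in which one agent, the *cutter*, accepts two parts, while the other two agents compete for the third. We move goods out of the third part one at a time. Unless a fair allocation appears, we reach a point at which each competitor's best bundle fails the EEFX requirement. This failure is useful, because it allows that agent to become the next cutter. Agents 1 and 2 then alternate as cutters. Throughout the alternation, the best bundle that agent 1 rejects is never split. Every round improves a bundle that agent 2 rejects, so the alternation cannot continue forever.

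**Limits of Shares.** The approach of [3] cannot be repaired by replacing RMMS with a larger feasible share.

**Proposition 1.2.** *There is an instance with three agents, six goods and monotone submodular valuations in which no allocation gives every agent her strong EEFX share.*

**Any Number of Subadditive Agents.** A short application of the RMMS theorem of [3] gives exact EEFX for any number of agents, at the cost of a factor of two in the envy guarantee.

**Theorem 1.3.** *Every instance with monotone subadditive valuations has*

1. *a partial allocation that is EEFX and $\frac12$-EFX, and*
2. *a complete allocation that is EEFX and $\frac12$-EF1.*

**Novelty and significance.** To our knowledge, Theorem 1.1 is the first guarantee of EEFX+EF1 on a class of instances for which EFX is known to fail. Several ingredients come from earlier work. Partitions with a cutter and two competitors are the invariant of the three-agent EFX algorithm of [1], and we use them with a different notion of acceptance. Shrinking one part while keeping the other two balanced is a discrete analogue of the moving-knife procedure of Barbanel and Brams [9]. The best EEFX-infeasible bundle of an agent is also the starting point of the additive proof in [3]. The new element is the alternation of cutters, together with its measure of progress.

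### 1.4 Further Related Work

EFX allocations exist for two monotone agents [20] and for three additive agents [14]. For three agents, it suffices that one valuation is MMS-feasible [1] or, more generally, that two valuations are compatible [7]; see also [4]. By [4, 18], some such restriction is necessary for EFX. Without restrictions, EFX can be achieved by leaving a few goods unallocated [15, 19].

Simultaneous share-based and envy-based guarantees are studied in [6, 8, 3], and their computation for additive valuations in [2]. The additive theorem of [3] provides EFL [10], which is stronger than EF1. We do not claim EFL here. Karami and Seddighin [16] introduce a reverse form of EEFX and prove its existence for monotone valuations.

### 1.5 Organization

Section 2 contains the definitions. Section 3 proves Proposition 1.2, Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.3. Section 6 lists open problems.

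## 2 Preliminaries

An instance consists of agents $N=\{1,\dots,n\}$, a finite set $M$ of goods, and valuations $v_i:2^M\to\mathbb R_{\ge0}$. All valuations are normalized ($v_i(\emptyset)=0$) and monotone. A valuation is *subadditive* if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. It is *submodular* if marginal values never increase as the bundle grows. We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$.

A *partition* is an ordered tuple of pairwise disjoint, possibly empty sets. Unless stated otherwise, their union is $M$. A *complete allocation* is a partition $(X_1,\dots,X_n)$ in which agent $i$ receives $X_i$. In a *partial allocation* the union may be smaller than $M$.

**Definition 2.1 (EFX and EF1).** Let $0<\alpha\le1$. An allocation is *$\alpha$-EFX* if $v_i(X_i)\ge\alpha\, v_i(X_j-g)$ for all $i,j$ and all $g\in X_j$. It is *$\alpha$-EF1* if, for all $i,j$ with $X_j\neq\emptyset$, this inequality holds for some $g\in X_j$. We omit $\alpha$ when $\alpha=1$.

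**Definition 2.2 (EEFX [12]).** A bundle $B$ is *EEFX-feasible* for agent $i$ if $M\setminus B$ has a partition $(P_1,\dots,P_{n-1})$, called a *certificate*, with $v_i(B)\ge v_i(P_j-g)$ for all $j$ and all $g\in P_j$. A complete or partial allocation is *EEFX* if every agent's bundle is EEFX-feasible for her.

Certificates cover all of $M\setminus B$, even when the allocation is partial. Supersets of EEFX-feasible bundles are EEFX-feasible, since the added goods can be deleted from the certificate.

**Definition 2.3 (Shares [3]).** The *strong EEFX share* $\theta_i$ is the least value $v_i(S)$ such that every bundle worth at least $v_i(S)$ is EEFX-feasible for $i$. The *RMMS* of agent $i$ is the largest $t$ with the following property: whenever $k$ disjoint bundles, each worth less than $t$, are removed, where $0\le k<n$, the remaining goods can be partitioned into $n-k$ bundles, each worth at least $t$.

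**Theorem 2.4 (Known results).** *The following hold for monotone valuations.*

1. *[17] For every EF1 partial allocation there is a complete EF1 allocation in which no agent is worse off. In particular, complete EF1 allocations exist.*
2. *[20] For every valuation $v$, set $S$ and $k\ge1$, there is a partition $(P_1,\dots,P_k)$ of $S$ with $v(P_j)\ge v(P_\ell-g)$ for all $j,\ell$ and all $g\in P_\ell$.*
3. *[3, Proposition 1.1] Some partial EFX allocation gives every agent at least her RMMS.*

**Non-degeneracy.** For each agent $i$, sort the bundles by value, breaking ties first by size and then arbitrarily. This gives a strict total order $\prec_i$ such that

$$S\subsetneq S'\ \Longrightarrow\ S\prec_i S', \qquad\qquad S\preceq_i S'\ \Longrightarrow\ v_i(S)\le v_i(S').$$

In Section 4, the words *better*, *best* and *worse* refer to these orders.

## 3 The Strong EEFX Share Is Not Feasible

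If a threshold guarantees EEFX feasibility, then every bundle that meets it is worth at least $\theta_i$. Hence Proposition 1.2 rules out every share that implies EEFX.

*Proof of Proposition 1.2.* Let $M=\{a,b,c,d,e,f\}$, and give each agent a different splitting of $\{a,b,c,d\}$ into pairs:

$$(T_1,Z_1)=(ab,cd),\qquad (T_2,Z_2)=(ac,bd),\qquad (T_3,Z_3)=(ad,bc).$$

Let $r_i(S)=2$ if $f\in S$ or $Z_i\subseteq S$. Otherwise, let $r_i(S)=1$ if $T_i\subseteq S$, and $r_i(S)=0$ if not. Order the bundles by the monotone function $r_i$ as in Section 2. Let $\rho_i(S)$ be the position of $S$ in this order, starting from $\rho_i(\emptyset)=0$.

We apply a standard concave rescaling and set $v_i(S)=1-2^{-\rho_i(S)}$. This valuation is normalized and monotone. It is submodular, because for $S\subsetneq S'$ and $g\notin S'$,

$$v_i(S+g)-v_i(S)\ \ge\ 2^{-\rho_i(S)-1}\ \ge\ 2^{-\rho_i(S')}\ >\ v_i(S'+g)-v_i(S').$$

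The bundle $T_i$ is not EEFX-feasible for $i$. To see this, split $M\setminus T_i=Z_i\cup\{e,f\}$ into two parts. If $f$ is not alone, then $\{f\}$ is a proper subset of a part. If $f$ is alone, then $Z_i$ is a proper subset of the other part. Both $\{f\}$ and $Z_i$ are worth more than $T_i$.

Thus $\theta_i>v_i(T_i)$, and a bundle worth at least $\theta_i$ must contain $f$, $T_i$ or $Z_i$. Two agents do not receive $f$, so they need disjoint pairs. However, any two pairs from different splittings intersect. ∎

## 4 Existence of EEFX+EF1 Allocations for Three Agents

In this section $n=3$, and every partition has three parts. We prove a more general statement that allows an induction.

**Definition 4.1.** A family $\mathcal F_i\subseteq 2^M$ is an *approval family* for agent $i$ if:

- **(A1)** it is closed under taking supersets;
- **(A2)** whenever $(W,A,R)$ is a partition and no proper subset of $A$ or of $R$ is better than $W$ for $i$, we have $W\in\mathcal F_i$.

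Agent $i$ *approves* the sets in $\mathcal F_i$ and *rejects* all other sets.

Agent $i$ is *content with $X$ relative to $Y$* if $Y\preceq_i X$, or if $Y-g\preceq_i X$ for some $g\in Y$. She is *content* with a part of a partition if she is content with it relative to both other parts. She *accepts* the part if she also approves it. A *solution* is a partition whose parts can be matched to the agents so that every agent accepts her part.

**Theorem 4.2.** *For any three approval families, there is a solution.*

A *triple* consists of three pairwise disjoint sets, called its *members*, which need not cover $M$. An agent's *top* is her best member. She is *blocked* at the triple if she rejects her top. A partition *completes the triple around* a member $X$ if it leaves $X$ unchanged and adds at most one good to each of the other two members.

**Observation 4.3.** *The following hold for every agent $i$.*

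1. *In any partition, $i$ accepts every part that is best for her.*
2. *If $i$ is content with $X$ relative to $Y$, then she is content with any $X'\succeq_i X$ relative to any $Y'\subseteq Y$.*
3. *If $i$ approves her top in a triple, then she accepts it in every partition that completes the triple around it.*
4. *If $i$ accepts $A$ and $B$ in $(A,B,C)$, where $A\preceq_i B$, and $g\in C$, then she accepts $A+g$ and $B$ in $(A+g,B,C-g)$.*

*Proof.* Item 1 follows from (A2). For item 2, the case $Y\preceq_i X$ is immediate, so suppose $Y-g\preceq_i X$. Then $Y'-g\subseteq Y-g$, whether or not $g\in Y'$. For item 3, delete the added goods. Item 4 follows from (A1), item 2 and $A\preceq_i B$. ∎

### 4.1 A Minimal Counterexample

Suppose that Theorem 4.2 fails for the given orders. Choose approval families without a solution so that the total number of rejected sets is minimum. We keep these families until we reach a contradiction in Section 4.4.

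Some set is rejected. Otherwise, Theorem 2.4(1), applied to valuations that represent the orders $\prec_i$, would give a solution. Assume that agent 1 rejects some set, and **let $T$ be the best set that agent 1 rejects**.

Call a set *high* if it is better than $T$ for agent 1. Call it *slim* if none of its proper subsets is high. We use the following facts throughout.

- Agent 1 approves every high set. Hence a triple at which she is blocked has no high member.
- Every proper superset of $T$ is high.
- A set that is not high is slim.

The family $\mathcal F_1\cup\{T\}$ is again an approval family. By minimality, there is a solution after this enlargement, and it must give $T$ to agent 1. So there is a partition $(T,X_2,X_3)$ in which

$$\text{agent 1 is content with } T,\quad \text{agent 2 accepts } X_2,\quad \text{agent 3 accepts } X_3. \tag{1}$$

By (A2), one of $X_2,X_3$ is not slim. We name agents 2 and 3 so that **$X_3$ is not slim**.

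### 4.2 Contested Partitions

A partition $(A,B,C)$ is *contested with cutter $c$* if agent $c$ accepts both $A$ and $B$, and some other agent accepts $C$.

**Observation 4.4.** *In a contested partition $(A,B,C)$, each agent other than the cutter accepts $C$ and no other part.*

*Proof.* Let these agents be $p$ and $q$, where $p$ accepts $C$. If $q$ accepted $A$ or $B$, the cutter could take the other one, and we would have a solution. Since $q$ accepts some part, she accepts exactly $C$. Now exchange the roles of $p$ and $q$. ∎

A set $D\subseteq C$ is a *stopper* if some agent $q$ other than the cutter rejects $D$, or has $D\preceq_q A$, or has $D\preceq_q B$. The empty set is always a stopper.

**Lemma 4.5 (Shrinking).** *Let $(A,B,C)$ be contested with cutter $c$, and let $D$ be a stopper. Then there is a triple $(A',B',C')$ with $A'\supseteq A$, $B'\supseteq B$ and $C'\supseteq D$ at which both agents other than $c$ are blocked.*

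*Proof.* Among the contested partitions $(A',B',C'')$ with cutter $c$ such that $A'\supseteq A$, $B'\supseteq B$ and $C''\supseteq D$, choose one with $|C''|$ minimum. By Observations 4.4 and 4.3(1), both other agents approve $C''$ and strictly prefer it to $A'$ and $B'$, hence also to $A$ and $B$. Therefore $C''\ne D$. Pick $g\in C''\setminus D$, and let $C'=C''-g$.

Suppose that an agent $q\neq c$ approves her top in $(A',B',C')$. If her top is $A'$ or $B'$, then she accepts it in $(A',B',C'')$, contradicting Observation 4.4. So her top is $C'$. Add $g$ to whichever of $A',B'$ is worse for $c$. By Observation 4.3(3) and (4), the resulting partition is contested with cutter $c$. This contradicts the choice of $C''$. ∎

**Lemma 4.6.** *If $(A,B,C)$ is contested with cutter $p\in\{2,3\}$, then $A\prec_1T$ and $B\prec_1T$.*

*Proof.* Lemma 4.5 with $D=\emptyset$ gives a triple at which agent 1 is blocked and whose first two members contain $A$ and $B$. Hence neither of the cutter's parts is high, in any contested partition with cutter $p$.

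It remains to show that neither part equals $T$. Otherwise, choose a contested partition $(T,B,C)$ with cutter $p$ and $|C|$ minimum. The set $B$ is not high, so by (A2) there is a good $y\in C$ such that $C-y$ is high. Thus $C-y$ is agent 1's top in $(T,B,C-y)$, and she approves it. Add $y$ to whichever of $T,B$ is worse for $p$. By Observation 4.3(3) and (4), the result is contested with cutter $p$. If $y$ was added to $T$, then the cutter has a high part, which is impossible. If $y$ was added to $B$, we contradict the minimality of $|C|$. ∎

### 4.3 Using a Rejected Set

We first show how an agent can use a rejected set to construct partitions.

**Lemma 4.7.** *Suppose that agent $i$ rejects $W$. Let $A$ be disjoint from $W$, with no proper subset better than $W$ for $i$. Then at least one of the following holds.*

- **(a)** *There is a partition $(P_1,P_2,P_3)$ with $P_1\supsetneq W$ and $P_2\supseteq A$ such that $i$ is content with every part and strictly prefers every part to $W$.*
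- **(b)** *There are sets $A'\supseteq A$ and $Z$, with $W,A',Z$ pairwise disjoint, such that $A'\preceq_iW$ and $Z$ is inclusion-minimal subject to $Z\succ_iW$. Moreover, for every $z\in Z$, the triple $(W,A',Z-z)$ can be completed around any of its members so that $i$ is content with the other two parts and strictly prefers both to $W$.*

*Proof.* If $A\succ_iW$, let $A'=A$. Otherwise, let $A'\supseteq A$ be inclusion-maximal subject to $A'\cap W=\emptyset$ and $A'\preceq_iW$. Put $R=M\setminus(W\cup A')$. By (A2), some proper subset of $R$ is better than $W$. Let $Z$ be an inclusion-minimal such subset, and pick $x\in R\setminus Z$.

If $A\succ_iW$, consider the sets $W+x$, $A$ and $Z$. If $A\preceq_iW$ and $R\setminus Z$ contains a second good $x'$, consider $W+x$, $A'+x'$ and $Z$. In both cases, each of the three sets is better than $W$ and ceases to be so after the deletion of a suitable good. Hence $i$ is content with each set relative to the others. Add the remaining goods one at a time, always to the set that is currently worst for $i$. She stays content with all three, and (a) follows.

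In the remaining case, $A'\preceq_iW$ and $R=Z+x$. For $z\in Z$, consider the partitions

$$(W,\ A'+x,\ Z),\qquad (W+x,\ A',\ Z),\qquad (W+x,\ A'+z,\ Z-z).$$

They complete $(W,A',Z-z)$ around its first, second and third member, respectively. Every enlarged part is better than $W$; for $A'+x$ and $A'+z$, this follows from the maximality of $A'$. No member of the triple is better than $W$, so $i$ is content with the enlarged parts. This is (b). ∎

**Definition 4.8.** Agent $p$ *concedes* a set $A$ *with witness* $W$ if she rejects $W$, $A\preceq_pW$, and either $W=A$ or $W\cap A=\emptyset$.

An agent who is blocked at a triple concedes each of its members, with her top as the witness.

**Lemma 4.9.** *Suppose that $p\in\{2,3\}$ concedes a set $A\succeq_1T$ with witness $W$. Then at least one of the following holds.*

- **(i)** *There is a contested partition $(B_1,B_2,C)$ with cutter $p$ such that $B_1\succ_pW$, $B_2\succ_pW$ and $C\supseteq A$.*
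- **(ii)** *$A=T$, and $p$ approves a slim set $Z\subseteq M\setminus T$ with $Z\succ_pW$.*

*Proof.* Among all pairs $(A^*,W^*)$ such that $A^*\supseteq A$ and $p$ concedes $A^*$ with witness $W^*$, choose one whose witness is best for $p$. The conclusion for this pair implies the conclusion for $(A,W)$. For (ii), note that $A\subseteq A^*=T$ and $A\succeq_1T$ force $A=T$. We may therefore assume that $(A,W)=(A^*,W^*)$. Then

$$p\text{ approves every }S\succ_pW\text{ that contains }A\text{ or is disjoint from }A. \tag{2}$$

Indeed, a rejected such $S$ would be a better witness, either for itself or for $A$.

Apply Lemma 4.7 to agent $p$ and the rejected set $W$. As the second set, use $A$ if $W\ne A$, and use $\emptyset$ if $W=A$. In every partition that the lemma provides, $A$ lies inside one part. By (2), agent $p$ approves all parts that are better than $W$.

In case (a), agent $p$ accepts all three parts. Let $C$ be the best part for agent 1, who accepts it.

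In case (b), if $A=T$ and $Z$ is slim, then (ii) holds by (2). Otherwise we can choose $z\in Z$ so that the triple has a high member. If $A$ is high, any $z$ will do, since some member contains $A$. If $Z$ is not slim, choose $z$ with $Z-z$ high. Agent 1's top $C$ is then high. In the completion around $C$, agent 1 accepts $C$ and agent $p$ accepts the other two parts.

Unless (ii) holds, we thus have a contested partition $(B_1,B_2,C)$ with cutter $p$ and $B_1,B_2\succ_pW$. Lemma 4.6 gives $B_1,B_2\prec_1T\preceq_1A$. Hence the part that contains $A$ is $C$. ∎

**Lemma 4.10.** *If agents 2 and 3 are both blocked at a triple, then agent 2's top is not high.*

*Proof.* Suppose that her top $A$ is high. Agent 3 concedes $A$, so Lemma 4.9 gives a contested partition $(B_1,B_2,C)$ with cutter 3 and $C\supseteq A$. Since agent 2 rejects $A$, this set is a stopper. By Lemma 4.5, agent 1 is blocked at a triple with a member that contains $A$. This member is high, a contradiction. ∎

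### 4.4 Alternating the Cutter

The next definition records what agent 2 keeps when agent 1 becomes the cutter.

**Definition 4.11.** A *stake* is a pair $(B,D)$ with $D\subseteq B\subseteq M\setminus T$ such that:

- **(S1)** $B$ is slim and $B\succ_2T$;
- **(S2)** $B$ is high, or agent 2 approves $B$;
- **(S3)** agent 2 rejects $D$, or agent 3 rejects $D$, or $D\preceq_3T$.

The following two lemmas describe one round. In the first, agent 2 is the cutter.

**Lemma 4.12.** *Suppose that agent 2 concedes a set $A\supseteq T$ with witness $W$. Then a stake exists. If $A\ne T$, then there is a stake $(B,D)$ with $D\succ_2W$.*

*Proof.* Note that $W\succeq_2A\succeq_2T$, and apply Lemma 4.9. In case (ii), we have $A=T$, and $(Z,\emptyset)$ is a stake.

In case (i), the set $T\subseteq C$ is a stopper, because agent 1 rejects it. Lemma 4.5 gives a triple $(B_1',B_2',C')$ with $B_1'\supseteq B_1$, $B_2'\supseteq B_2$ and $C'\supseteq T$ at which agents 1 and 3 are blocked. No member is high. Therefore $C'=T$, and $B_1',B_2'$ are slim. Agent 2 approves both $B_1'$ and $B_2'$, and she strictly prefers both to $W$.

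If agent 3's top is $T$, let $B=B_1'$, so that $B\preceq_3T$. Otherwise, let $B\in\{B_1',B_2'\}$ be her top, which she rejects. In either case, $(B,B)$ is a stake and $B\succ_2W$. ∎

In the second lemma, agent 1 is the cutter.

**Lemma 4.13.** *If $(B,D)$ is a stake, then agent 2 concedes a proper superset of $T$ with a witness $W\succeq_2D$.*

*Proof.* It suffices to consider a stake whose set $D$ is best for agent 2 among all stakes.

**Claim.** *There are a partition $(P_1,P_2,P_3)$, with $P_1\supsetneq T$ and $P_2\supseteq B$, and an index $j$ such that agent 2 accepts $P_j$, while the other two parts are high and accepted by agent 1.*

Since $B$ is slim, Lemma 4.7 applies to agent 1, the rejected set $T$ and the set $B$. In case (a), all parts are high and accepted by agent 1. We let $P_j$ be the best part for agent 2.

In case (b), fix any $z\in Z$ and write the triple as $(T,B',Z-z)$. Since $B\subseteq B'\preceq_1T$, the set $B$ is not high. By (S2) and (A1), agent 2 approves $B'$. By (S1), we have $B'\succ_2T$, so her top is $B'$ or $Z-z$.

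Suppose that she rejects her top. Then it is $Z-z$, and $Z-z\succ_2B'\succeq_2D$. The set $Z$ is high, slim, disjoint from $T$, and better than $T$ for agent 2. Hence $(Z,Z-z)$ is a stake, which contradicts the choice of $D$.

So agent 2 approves her top. Take the completion around it from Lemma 4.7, and let $P_j$ be her top. The other two parts are high and accepted by agent 1, and one of them is $P_1$. This proves the claim.

Up to the order of its parts, the partition in the claim is contested with cutter 1, with $P_j$ as the third part. We choose a stopper inside $P_j$ as follows.

- If $j=1$, take $T$. This is a stopper because $T\prec_2B\preceq_2 P_2$.
- If $j=2$, take $D$. This is a stopper by (S3), because $T\subseteq P_1$.
- If $j=3$, take $\emptyset$.

Lemma 4.5 gives a triple $(Q_1,Q_2,Q_3)$ at which agents 2 and 3 are blocked, where $Q_j$ contains the stopper and $Q_\ell\supseteq P_\ell$ for $\ell\ne j$. Let $W$ be agent 2's top. By Lemma 4.10, $W$ is not high. The two members other than $Q_j$ are high, so $W=Q_j$.

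If $j=1$, then $W$ contains $T$ and is not high, so $W=T$. This is impossible, since $T\prec_2B\preceq_2Q_2$. Thus $j\ne1$, and $Q_1\supseteq P_1\supsetneq T$. Agent 2 concedes $Q_1$ with witness $W$. Finally, $Q_2\supseteq D$ both for $j=2$ and for $j=3$, so $W\succeq_2Q_2\succeq_2D$. ∎

It remains to start the alternation. Here we use the partition (1).

**Lemma 4.14.** *Agent 2 concedes a proper superset of $T$.*

*Proof.* If agent 2 rejects $T$, then she concedes $T$ with witness $T$. Lemma 4.12 gives a stake, and Lemma 4.13 gives the statement.

Now suppose that she approves $T$. If $T\succeq_2X_2$, then by (1) and Observation 4.3(2) she accepts both $T$ and $X_2$ in $(T,X_2,X_3)$. This partition is then contested with cutter 2, contradicting Lemma 4.6. Hence $X_2\succ_2T$.

Since $X_3$ is not slim, there is a good $y\in X_3$ such that $X_3-y$ is high. Consider the partition

$$(T+y,\ X_3-y,\ X_2).$$

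Agent 2 accepts $X_2$, by (1) and $X_2\succ_2T$. Agent 1 is content with $T$ relative to each of the three parts: this is clear for $T+y$, and it follows from (1) and Observation 4.3(2) for the other two. She therefore accepts the two high parts $T+y$ and $X_3-y$. So the partition is contested with cutter 1. By Lemma 4.5, agent 2 is blocked at a triple with a member that contains $T+y$. She concedes this member. ∎

*Proof of Theorem 4.2.* By Lemma 4.14, agent 2 concedes some proper superset of $T$. Among all such supersets and all their witnesses, choose the witness $W$ that is best for her. Lemma 4.12 gives a stake $(B,D)$ with $D\succ_2W$. By Lemma 4.13, she concedes a proper superset of $T$ with a witness $W'\succeq_2D\succ_2W$. This contradicts the choice of $W$, so no counterexample exists. ∎

*Proof of Theorem 1.1.* Let $\mathcal F_i$ be the family of bundles that are EEFX-feasible for agent $i$ under $v_i$. Property (A1) was noted after Definition 2.2. In the situation of (A2), the pair $(A,R)$ is a certificate for $W$, so (A2) holds as well. Theorem 4.2 gives a solution. The corresponding complete allocation is EEFX because every agent approves her bundle. It is EF1 because every agent is content with her bundle, and $S\preceq_iS'$ implies $v_i(S)\le v_i(S')$. ∎

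## 5 EEFX and Approximate EF1 for Subadditive Valuations

We now allow any number of agents. The idea is to apply the RMMS theorem to valuations that rank all EEFX-feasible bundles above all other bundles. The first lemma is essentially the argument of Akrami and Rathi [5], and it does not need subadditivity.

**Lemma 5.1.** *Let $0\le k<n$, and remove $k$ disjoint bundles that are not EEFX-feasible for agent $i$. Then the remaining goods can be partitioned into $n-k$ bundles that are EEFX-feasible for $i$.*

*Proof.* Partition the remaining goods into $P_1,\dots,P_{n-k}$ using Theorem 2.4(2). Let $w$ be the maximum of $v_i(P_j-g)$ over all $j$ and all $g\in P_j$, with $w=0$ if no goods remain. Every $P_j$ is worth at least $w$.

If some removed bundle were worth at least $w$, the most valuable removed bundle would have the other $n-1$ sets as a certificate. So all removed bundles are worth less than $w$. Consequently, each $P_j$ has the other $n-1$ sets as a certificate. ∎

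**Lemma 5.2.** *Let $v_i$ be subadditive, and let $B$ be EEFX-feasible for $i$. Then every bundle $Y$ with $v_i(Y)>2v_i(B)$ is EEFX-feasible for $i$.*

*Proof.* Let $(P_1,\dots,P_{n-1})$ be a certificate for $B$. Since $Y\not\subseteq B$, we may assume that $Y$ meets $P_1$. Then $v_i(P_1\setminus Y)\le v_i(B)$, and subadditivity gives $v_i((P_1\cup B)\setminus Y)\le2v_i(B)$. Hence

$$\big((P_1\cup B)\setminus Y,\ P_2\setminus Y,\ \dots,\ P_{n-1}\setminus Y\big)$$

is a certificate for $Y$. ∎

*Proof of Theorem 1.3.* Fix $K>\max_iv_i(M)$. If $\emptyset$ is EEFX-feasible for agent $i$, then so is every bundle, and we set $u_i=v_i$. Otherwise, set $u_i(S)=v_i(S)+K$ when $S$ is EEFX-feasible, and $u_i(S)=v_i(S)$ when it is not. Feasibility always refers to $v_i$.

Each $u_i$ is normalized and monotone. In the second case, the feasible bundles are exactly those with $u_i(S)\ge K$, and Lemma 5.1 shows that the RMMS of $u_i$ is at least $K$.

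By Theorem 2.4(3), some partial allocation is EFX for $(u_i)_{i\in N}$ and gives every agent an EEFX-feasible bundle. By Theorem 2.4(1), some complete allocation is EF1 for $(u_i)_{i\in N}$ and also gives every agent an EEFX-feasible bundle.

Finally, let $B$ be EEFX-feasible for $i$, and suppose that $u_i(Y)\le u_i(B)$. If $Y$ is EEFX-feasible, then $v_i(Y)\le v_i(B)$. If it is not, Lemma 5.2 gives $v_i(Y)\le2v_i(B)$. Thus, under the original valuations, the first allocation is $\frac12$-EFX and the second is $\frac12$-EF1. ∎

## 6 Future Directions

For three agents with monotone valuations, EEFX and EF1 are always compatible, although neither EFX nor the strong EEFX share can be guaranteed. Several questions remain.

1. Are EEFX and EF1 compatible for four or more agents with monotone valuations? We have not resolved this. Lemma 4.5 uses the fact that exactly two agents compete for a single part.
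2. Can EF1 be strengthened to EFL in Theorem 1.1, as it can for additive valuations [3]?
3. Can the factor $\frac12$ in Theorem 1.3 be improved? Is there always a complete allocation that is EEFX and $\frac12$-EFX for subadditive valuations?
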